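# Short Proofs on Information Transfer by Inductive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huttegger and Skyrms proved that three fictitious players with uniform priors almost surely form a circle in the Bala-Goyal game when the cost of a visit lies between 1/2 and 1. We derive this theorem from one identity and a table of four rows. The argument also gives a geometric rate of convergence, and an example shows that the bound 1/2 cannot be lowered. The companion theorems on the failure of reinforcement learning receive direct proofs as well.

*Keywords:* Network formation, Bala-Goyal game, fictitious play, reinforcement learning.

## 1. Introduction and background

Agents who depend on one another for information must find out whom to ask. Bala and Goyal [1] modeled this problem as a game whose strict equilibria are circles, and proved that best response with inertia leads to a circle. Huttegger and Skyrms [3] asked whether learning from the whole history of play does so too. Subsequent work has taken up other rules, notably probe and adjust [4].

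The answer in [3] has two sides. The positive side is Theorem 5.7 of that paper, on the convergence of fictitious play. Its proof uses three lemmas to exclude unwanted networks. It then argues that ties keep recurring, applies the second Borel-Cantelli lemma, and relies on the fact that strict equilibria absorb fictitious play. We know of no other proof. General theorems on convergence to the set of Nash equilibria, such as that of Monderer and Shapley [5], do not suffice, since the game also has inefficient equilibria.

Our main purpose is to give a simpler proof of this theorem (Section 5). From [3] we keep the computation of expected payoffs and the idea that ties offer repeated chances of success. The new step is to summarize each player's past by a single integer. Starting from zero, the three integers either return to zero in two rounds, or all become positive within three rounds and stay positive. None of the auxiliary results just listed is needed.

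The negative side consists of Theorems 4.4 and 4.5 of [3], on reinforcement learning. Section 4 proves these without linearization or eigenvalues. Sections 2 and 3 supply the definitions. Sections 4 and 5 can be read independently, and no proof depends on a cited result.

## 2. Two learning rules

### Preliminaries

A finite game with $N$ players is played in rounds $1,2,\dots$, with simultaneous moves. We write $\mathbf p=(\mathbf p^j,\mathbf p^{-j})$ for a profile of mixed strategies, $S$ for the set of these profiles, and $u_j(\mathbf p)$ for the expected payoff of player $j$. Given the past, the players randomize independently.

### Reinforcement learning

A reinforcement learner has a positive propensity for each strategy and chooses with probabilities proportional to these propensities. She then adds her payoff to the propensity of the strategy she used. The differential equations studied for this process in [3], following Hopkins and Posch [2], are

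$$\dot p^j_s=\mu^j p^j_s\bigl(u_j(s,\mathbf p^{-j})-u_j(\mathbf p)\bigr),\qquad \dot\mu^j=\mu^j\bigl(1-\mu^j u_j(\mathbf p)\bigr) \tag{1}$$

on the state space $S\times(0,\infty)^N$. In the *discounted* process, all propensities are multiplied by a fixed $\phi\in(0,1)$ in each round before the payoff is added.

### Fictitious play

A fictitious player estimates the probability that an opponent will use a strategy as proportional to a prior weight plus the number of times that opponent has used it. She chooses a best response to these estimates. Ties are broken by a lottery that is fixed over time and gives each best response positive probability. Different players may use different lotteries.

## 3. The model of information transfer

In the Bala-Goyal game each player chooses a set of other players to visit. The choices define a directed graph. A player earns 1 for every other player she can reach along a directed path, and pays $c\in(0,1)$ for every visit she makes. All payoffs therefore lie in $[0,N-1-c]$. We assume $N\ge3$, since with two players visiting is a dominant strategy.

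A *circle* is a profile whose graph is a directed cycle through all the players. In a *star*, one player, the center, visits everybody else, and the others visit only the center. The center of a star earns $(N-1)(1-c)$ and would lose $1-c$ for each visit she omitted. The other players earn the maximal payoff $N-1-c$.

## 4. Information transfer under reinforcement learning

Throughout this section $\sigma_j$ is the strategy of player $j$ in the star with center 1, and $a=(1-c)/2$.

### The undiscounted model

As in [3], the obstacle to convergence is the star. Near it, the other players can gain by deviating only to the extent that the center deviates, and the center's deviations die out. A weighted sum of the probabilities of deviating therefore cannot increase. Lyapunov arguments are standard for strict equilibria (see, e.g., [6]); the weighting lets us treat the star, which is not strict.

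**Theorem 4.1** (Huttegger and Skyrms [3, Theorem 4.4]). *There is a nonempty open set of initial conditions from which the solution of (1) does not converge to a circle.*

*Proof.* Put $y_j=1-p^j_{\sigma_j}$ and $g_j=u_j(\sigma_j,\mathbf p^{-j})-u_j(\mathbf p)$, so that $\dot y_j=-\mu^j(1-y_j)g_j$.

By continuity there is an $\eta\in(0,1/2)$ such that, whenever all $y_j\le\eta$, every $u_j(\mathbf p)$ lies in $(a,N)$ and $\sigma_1$ beats each other pure strategy of player 1 by at least $a$. Then $g_1\ge ay_1$. For $j\ge2$ we have $g_j\ge-Ny_1$, because $\sigma_j$ earns the maximal payoff whenever player 1 uses $\sigma_1$. If in addition all $\mu^j\in[1/N,1/a]$, it follows that

$$\dot y_1\le-\frac{a}{2N}\,y_1,\qquad \dot y_j\le\frac Na\,y_1\quad(j\ge2).$$

Hence $V=(2N^3/a^2)\,y_1+y_2+\dots+y_N$ satisfies $\dot V\le0$ on the closure of the nonempty open set

$$U=\{V<\eta,\ \ 1/N<\mu^j<1/a\text{ for all }j\}.$$

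On this closure we also have $\dot\mu^j>0$ when $\mu^j=1/N$, and $\dot\mu^j<0$ when $\mu^j=1/a$. So no solution leaves $U$. But $y_1<1/2$ on $U$, whereas $y_1=1$ at every circle. ∎

### The discounted model

For the discounted process we use the infinite product from [3]. The preliminary step taken there, of steering the process toward the star, can be omitted.

**Theorem 4.2** (Huttegger and Skyrms [3, Theorem 4.5]). *With positive probability, the discounted process does not converge to a circle.*

*Proof.* Let $Q$ bound each player's total initial propensity. The star is played in round 1 with some probability $\pi>0$. If it has been played in each of the first $n\ge1$ rounds, the propensity of $\sigma_j$ is at least $a$, and the other propensities of $j$ sum to at most $Q\phi^n$. So $j$ repeats $\sigma_j$ with probability at least $(1+Q\phi^n/a)^{-1}\ge e^{-Q\phi^n/a}$. The star is therefore played forever with probability at least $\pi\exp\bigl(-(NQ/a)\sum_{n\ge1}\phi^n\bigr)>0$. On that event the choice probabilities converge to the star as well. ∎

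## 5. Information transfer under fictitious play

We adopt the setting of [3, Section 5]. There are three players, the strictly dominated strategy of visiting nobody is discarded, and each remaining strategy has prior weight 1.

Number the players modulo 3. Player $i$ can visit only $i+1$, only $i-1$, or both. Call these strategies $+$, $-$ and $*$. The two circles are $(+,+,+)$ and $(-,-,-)$.

Let $v_{ji}$ count the rounds, among the first $n$, in which $j$ visited only $i$. If $i$ makes a single visit to $j$, she earns $2-c$ unless $j$ visits only $i$, in which case she earns one unit less. Visiting both earns $2-2c$. Her expected payoff from strategy $s$ in round $n+1$ is thus $2-c-\ell_i(s)$, where

$$\ell_i(+)=\frac{v_{i+1,i}+1}{n+3},\qquad \ell_i(-)=\frac{v_{i-1,i}+1}{n+3},\qquad \ell_i(*)=c. \tag{2}$$

She chooses a strategy with the smallest loss $\ell_i$.

**Theorem 5.1** (Huttegger and Skyrms [3, Theorem 5.7], with a rate added). *Let $1/2<c<1$. With probability 1 the players choose one and the same circle in all rounds from some round on. The first such round $T$ satisfies $\mathbb P(T>2m+2)\le(3/16)^m$ for every integer $m\ge0$.*

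*Proof.* Define the *score* $x_i$ as the number of times $i$ has played $+$ minus the number of times she has played $-$. If nobody has played $*$ in the first $n$ rounds, then $v_{i\pm1,i}=(n\mp x_{i\pm1})/2$, and (2) becomes

$$\ell_i(\pm)=\frac12-\frac{1\pm x_{i\pm1}}{2(n+3)}.$$

If also no score is below $-1$, then $\ell_i(+)\le1/2<c$. So nobody plays $*$ in the next round either, and comparing $\ell_i(+)$ with $\ell_i(-)$ gives the following rule:

> Each player plays the sign of the sum of the other two scores. If that sum is zero, she is tied between $+$ and $-$.

Suppose that all scores are zero and $*$ has not been played, as is true at the outset. All three players are tied. Reversing the orientation of the triangle if necessary, we may assume that at least two of them play $+$. Up to order, the scores become $(1,1,1)$ or $(1,1,-1)$. The rule gives all continuations, again up to order:

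| Scores | Choices | Next scores |
|---|---|---|
| $(1,1,-1)$ | (tie, tie, $+$) | $(0,0,0)$, $(2,0,0)$ or $(2,2,0)$ |
| $(2,0,0)$ | (tie, $+$, $+$) | all positive |
| $(2,2,0)$ | $(+,+,+)$ | all positive |
| all positive | $(+,+,+)$ | all positive |

No score in the table is below $-1$, so by induction the rule applies at every step. Thus either the scores return to zero after two rounds and the argument starts afresh, or a fixed circle is played forever after at most three rounds.

Let $\theta_i$ be the probability that $i$ breaks a tie in favor of $+$, and put $h_i=\theta_i(1-\theta_i)\le1/4$. A return occurs exactly when two players $i,j$ first agree against the third player $k$ and then both switch. Adding over the two possible signs, this has probability $h_ih_j(1-\theta_k)+h_ih_j\theta_k=h_ih_j\le1/16$ for each of the three pairs, whatever happened earlier. So the probability of at least $m$ returns is at most $(3/16)^m$. With fewer than $m$ returns we have $T\le2(m-1)+4=2m+2$. Letting $m\to\infty$ shows that $T$ is almost surely finite. ∎

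**Remark 5.2.** The lotteries enter only in the last paragraph, which remains valid if some $\theta_i$ equal 0 or 1. The theorem therefore also holds for fixed deterministic tie-breaking. Almost sure convergence holds as well for lotteries that depend on the history but give each best response probability at least some $\varepsilon>0$. In that case, at each return to zero, all three players choose $+$ with probability at least $\varepsilon^3$.

The simulations reported in [3] suggested convergence for every $c\in(0,1)$. The next result, which is not needed for Theorem 5.1, shows that almost sure convergence fails at and just below $1/2$. We use the lotteries of Section 2, which give every best response positive probability.

**Proposition 5.3.** *If $2/5\le c\le1/2$, then with positive probability the players choose a star in every round from the seventh on.*

*Proof.* Consider the history in the last column below. For each player the table lists the pair $(n+3)\bigl(\ell_i(+),\ell_i(-)\bigr)$, computed from (2) and the earlier choices.

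| $n$ | Player 1 | Player 2 | Player 3 | $(n+3)\ell_i(*)$ | Round $n+1$ |
|---|---|---|---|---|---|
| 0 | $(1,1)$ | $(1,1)$ | $(1,1)$ | $3c$ | $(+,+,-)$ |
| 1 | $(1,1)$ | $(2,2)$ | $(1,2)$ | $4c$ | $(-,*,+)$ |
| 2 | $(1,2)$ | $(2,2)$ | $(2,2)$ | $5c$ | $(+,-,-)$ |
| 3 | $(2,2)$ | $(3,3)$ | $(2,2)$ | $6c$ | $(+,*,-)$ |
| 4 | $(2,2)$ | $(4,4)$ | $(2,2)$ | $7c$ | $(+,*,-)$ |
| 5 | $(2,2)$ | $(5,5)$ | $(2,2)$ | $8c$ | $(-,*,+)$ |
| $\ge6$ | $(2,3)$ | $(n-1,n-1)$ | $(3,2)$ | $(n+3)c$ | $(+,*,-)$ |

For $2/5\le c\le1/2$ every listed choice minimizes the player's loss, so the first six rounds occur with positive probability. For $n\ge6$ we have $2<(n+3)c<n-1$. The choices in the last row are then forced, and they reproduce that row with $n+1$ in place of $n$. The profile $(+,*,-)$ is the star with center 2. ∎

## 6. Discussion

The proofs show where the two kinds of learning part ways. Near a star, the incentive that would move the peripheral reinforcement learners fades before it has carried them far. Fictitious players with uniform priors and $1/2<c<1$ never form a star, since none of them ever pays for two visits. Their only problem is to agree on a direction around the triangle, and each failed attempt leaves the evidence for the two directions exactly balanced.

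Proposition 5.3 shows that this success depends on the cost as well as on the learning rule: cheaper visits can trap the same inductive learners in a star. Huttegger and Skyrms also conjecture convergence for larger groups with uniform priors. Our argument uses the fact that each player has just two possible single visits, and it does not address that conjecture.
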